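\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\erf}{erf}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\title{The domain of validity of Bentkus-type e-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bentkus-type e-value is a normalized power, of order $\alpha$, of the positive part of a shifted self-normalized sum. These e-values are known to be asymptotically valid for i.i.d.\ data in the domain of attraction of a Gaussian. We determine all laws under which they are valid in both directions. The answer changes at $\alpha=3$. Below this value the Gaussian domain of attraction is necessary. From this value on, including the exponential limit, validity is equivalent to a strictly weaker balance condition that involves no moments. For $\alpha\geq3$ and right-skewed data, such as gamma, lognormal or Pareto data, we show that the one-sided statistics are exact e-values at every sample size. We also bound their expectation for arbitrary independent data, which gives uniform rates that require moments only on the left tail.
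\end{abstract}

\section{Introduction}\label{sec:intro}

An e-value is a nonnegative statistic with null expectation at most one. An asymptotic e-value is a sequence of nonnegative statistics whose null expectations have limit superior at most one \cite{iwr}. For testing whether a mean exceeds $\theta$, the standard examples are functions of
\[
Z_n=\frac{S_n}{V_n},\qquad S_n=\sum_{i\le n}Y_i,\qquad V_n^2=\sum_{i\le n}Y_i^2,\qquad Y_i=X_i-\theta,
\]
with $0/0=0$. Following ideas of Bentkus \cite{bentkus}, Martinez-Taboada, Chugg and Ramdas \cite{mcr} proposed
\[
E_n^\alpha(\theta;\lambda)=\frac{(Z_n-\lambda)_+^\alpha}{I_\alpha(\lambda)},\qquad I_\alpha(\lambda)=\E(Z-\lambda)_+^\alpha,\qquad Z\sim N(0,1).
\]
These statistics avoid the ``missing factor'' of the exponential e-value $E_n^\infty(\theta;\lambda)=\exp(\lambda Z_n-\lambda^2/2)$. The main theorem of that paper \cite[Theorem 4.1]{mcr} states that $E_n^\alpha(\theta;\lambda)$ is an asymptotic e-value for all $\alpha\in[0,\infty)$ and $\lambda\in\R$ when the $X_i$ are i.i.d., have mean $\theta$, and lie in the domain of attraction of a Gaussian (DAN).

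\paragraph{The role of the Gaussian limit.}
That theorem is proved through $Z_n\Rightarrow Z$, and its hypothesis is exactly what this convergence requires \cite{ggm}. Validity, however, asks only for an inequality between expectations. It may hold when $Z_n$ has a different limit, when it has no limit, and at a fixed $n$. We ask when it does.

\paragraph{Our contributions.}
We strengthen \cite[Theorem 4.1]{mcr} in three ways.
\begin{enumerate}
\item For every $\alpha\in[0,\infty]$ we give a necessary and sufficient condition for validity in both directions, among all laws on $\R$ (Theorem~\ref{thm:domain}). For $\alpha\ge3$ the resulting class is strictly larger than the DAN.
\item For $\alpha\ge3$, we prove $\E E_n^\alpha\le1$ for every $n$ whenever the truncated means of the $Y_i$ are nonpositive (Theorem~\ref{thm:exact}).
\item We bound $\E E_n^\alpha$ for independent data that need not be identically distributed (Theorem~\ref{thm:bound}). As a consequence, for $2\le\alpha<\infty$ the one-sided e-value needs the DAN assumption only on the negative part of the data.
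\end{enumerate}
The statistics themselves are unchanged, so the near-optimal rejection thresholds of \cite{mcr} apply in all these settings.

\paragraph{Outline.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} collects the facts we use. Section~\ref{sec:main} states the results, and Section~\ref{sec:applications} applies them. Proofs are in Appendix~\ref{app:proofs}, with three auxiliary lemmas in Appendix~\ref{app:aux}.

\section{Motivation and Related Work}\label{sec:related}

\paragraph{Asymptotic e-values.}
The null expectation of an e-value controls both the risk of post-hoc confidence sets \cite{chugg} and the false discovery rate of e-BH \cite{wr}. Ignatiadis, Wang and Ramdas \cite{iwr} proved that $E_n^\infty$ is asymptotically valid under finite variance. Chugg et al.\ \cite{chugg} extended this to the DAN, and proved uniform validity under a bound on the standardized third absolute moment. Theorem~\ref{thm:domain} turns their pointwise result into a characterization. Recent finite-sample methods for means \cite{vt,zd,mr,rm} use other statistics and do not address the validity of $E_n^\alpha$.

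\paragraph{Self-normalized sums.}
Non-Gaussian limits of $Z_n$ go back to Logan et al.\ \cite{lmrs}. Gin\'e, G\"otze and Mason \cite{ggm} characterized asymptotic normality, and Griffin \cite{griffin} characterized tightness. For symmetric data, the conclusion of Theorem~\ref{thm:exact} is the classical inequality of Efron, Eaton and Pinelis \cite{efron,eaton,pinelis94}, where the exponent $3$ already appears. Pinelis \cite{pinelis06} removed symmetry by changing the denominator to one that depends on the unknown law. Bercu and Touati \cite{bt} proved $\E e^{tS_n-t^2V_n^2/2}\le1$ for deterministic $t\geq0$ under a weaker skewness condition than ours, which they call heavy on left. The statistic $E_n^\infty$ corresponds to the random choice $t=\lambda/V_n$, which their inequality does not allow.

\paragraph{Methods.}
Our upper bounds dominate the statistic by a constant plus terms that have nonpositive mean given all but one observation. Zhu and Duchi \cite{zd} develop such leave-one-out certificates for p-values with nonnegative data. We build ours from the solution of Stein's equation \cite{stein}. Our converses start from standard Laplace transform formulas for the first two moments of $Z_n$. The resulting lower bound on $\E Z_n^2$ is due to Jonsson \cite{jonsson}.

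\section{Background on Self-Normalized Sums}\label{sec:background}

For $0\le\alpha<\infty$ and $\lambda\in\R$ let $f_{\alpha,\lambda}(x)=(x-\lambda)_+^\alpha$, read as $\one\{x\ge\lambda\}$ when $\alpha=0$. For $\alpha=\infty$ we take $\lambda>0$ and $f_{\infty,\lambda}(x)=e^{\lambda x}$. Thus $E_n^\alpha(\theta;\lambda)=f_{\alpha,\lambda}(Z_n)/\E f_{\alpha,\lambda}(Z)$ in all cases. By the beta and gamma integrals, if $\alpha<\alpha'\le\infty$ then
\begin{equation}\label{eq:mixture}
f_{\alpha',\lambda}(x)=\int_\R f_{\alpha,t}(x)\,w(t)\,dt\quad\text{for some } w\ge0.
\end{equation}

Throughout, $Y$ denotes a random variable with $\Pb(Y\neq0)>0$, and $Y_-=\max(-Y,0)$. We call $Y$ \emph{$\alpha$-valid} if, when the $Y_i$ are i.i.d.\ copies of $Y$,
\[
\limsup_{n\to\infty}\E E_n^\alpha(\theta;\lambda)\le1\quad\text{for every }\lambda .
\]
Validity of $-Y$ is what is needed to test in the opposite direction. We use two known results.

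\begin{fact}[\cite{ggm}]\label{fact:ggm}
For i.i.d.\ copies of $Y$, we have $Z_n\Rightarrow Z$ if and only if $Y$ is in the DAN and $\E Y=0$. If $(Z_n)$ is tight, then $\sup_n\E e^{cZ_n^2}<\infty$ for some $c>0$.
\end{fact}

\begin{fact}[{\cite[Lemma 1]{csw}}]\label{fact:dan}
If $\xi$ is in the DAN, then $a\E[|\xi|\one\{|\xi|>a\}]=o(\E[\xi^2\one\{|\xi|\le a\}])$ as $a\to\infty$.
\end{fact}

Our conditions are stated through clipped moments. Let $T(x)=\max\{-1,\min(x,1)\}$ and, for $a>0$,
\[
\omega(a)=\E\,T(Y/a),\qquad r(a)=\E\,T(Y/a)^2 .
\]
Both functions exist for every law, are continuous, and vanish at infinity. Moreover $r$ is positive and nonincreasing, and $a^2r(a)$ is nondecreasing. Since
\begin{equation}\label{eq:clip}
T(x/a)=\int_a^\infty x\one\{|x|\le t\}\,\frac{dt}{t^2},
\end{equation}
the function $\omega$ is nondecreasing on any interval where the truncated means $\E[Y\one\{|Y|\le t\}]$ are nonpositive.

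\section{Validity of Bentkus-type e-values}\label{sec:main}

\subsection{The exact domain of validity}

The hypothesis of \cite[Theorem 4.1]{mcr} is unchanged by reflection, so it makes both $Y$ and $-Y$ $\alpha$-valid. Our main theorem identifies every law with this property.

\begin{theorem}[Domain of validity]\label{thm:domain}
Let $Y$ be any random variable with $\Pb(Y\ne0)>0$.
\begin{enumerate}
\item[(i)] For $0\le\alpha<3$, both $Y$ and $-Y$ are $\alpha$-valid if and only if $Y$ is in the DAN and $\E Y=0$.
\item[(ii)] For $3\le\alpha\le\infty$, both $Y$ and $-Y$ are $\alpha$-valid if and only if
\begin{equation}\label{eq:balance}
\lim_{a\to\infty}\frac{\omega(a)}{r(a)}=0 .
\end{equation}
\end{enumerate}
\end{theorem}

The ``if'' part of (i) is \cite[Theorem 4.1]{mcr}. The other three implications are proved in Appendix~\ref{proof:domain}.

Centered laws in the DAN satisfy \eqref{eq:balance} by Fact~\ref{fact:dan}, and so do all symmetric laws. For an example that need be neither, let $\E Y=0$, let $\Pb(|Y|>a)$ vary regularly with index $-p$, $1<p<2$, and let $\Pb(Y>a)/\Pb(|Y|>a)\to\pi_+$. Karamata's theorem gives
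\begin{equation}\label{eq:stable}
\frac{\omega(a)}{r(a)}\to(1-2\pi_+)\frac{2-p}{2(p-1)},
\end{equation}
so \eqref{eq:balance} holds exactly when $\pi_+=1/2$. In general \eqref{eq:balance} requires neither regular variation nor a finite mean.

\subsection{Exact validity under right skewness}

Condition \eqref{eq:balance} says that $\omega$ is nearly zero. For a single direction it is enough that $\omega$ be nearly nondecreasing. When it is exactly nondecreasing, no limit is needed.

\begin{theorem}[Exact validity]\label{thm:exact}
Suppose that for every $i\le n$ and $a>0$,
\begin{equation}\label{eq:skew}
\E\big[Y_i\one\{|Y_i|\le a\}\,\big|\,(Y_j)_{j\ne i}\big]\le0\quad\text{a.s.}
\end{equation}
Then $\E E_n^\alpha(\theta;\lambda)\le1$ for all $3\le\alpha\le\infty$ and all $\lambda$.
\end{theorem}

For independent data, \eqref{eq:skew} is a condition on each marginal law. Suppose $X$ has mean $\theta$ and density $p$, and that $p(\theta+x)-p(\theta-x)$ is first nonpositive and then nonnegative on $x>0$. The truncated mean of $X-\theta$ then falls from zero and returns to zero, so \eqref{eq:skew} holds. This covers the following laws.
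\begin{itemize}
\item Every nonincreasing density on a half-line with finite mean, including exponential laws and Pareto laws of infinite variance.
\item Every gamma law. For unit scale and shape $\theta>1$, the log ratio $\log\frac{p(\theta+x)}{p(\theta-x)}=(\theta-1)\log\frac{\theta+x}{\theta-x}-2x$ is convex on $[0,\theta)$ and vanishes at $0$.
\item Every lognormal law. If $\log X\sim N(0,\sigma^2)$, the log ratio is $-\{1+\log(\theta^2-x^2)/(2\sigma^2)\}\log\frac{\theta+x}{\theta-x}$, and the factor in braces decreases.
\end{itemize}
Theorem~\ref{thm:exact} fails for every $\alpha<3$, as Theorem~\ref{thm:domain}(i) shows for any symmetric law outside the DAN.

\subsection{A finite-sample bound for independent data}

Let $Y_1,\dots,Y_n$ be independent, with clipped moments $\omega_i$ and $r_i$. We consider two settings, each with a nonnegative, nonincreasing defect function $d_i$.
\begin{enumerate}
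\item[(A)] $3\le\alpha<\infty$, the laws are arbitrary, and $d_i(a)=\sup_{a\le a'\le a''}\{\omega_i(a')-\omega_i(a'')\}$.
\item[(B)] $2\le\alpha<\infty$, each $Y_i$ is integrable with $\E Y_i\le0$, and $d_i(a)=\E(-Y_i-a)_+/a$.
\end{enumerate}
In either setting define
\[
q_i(v)=\min\Big\{1,\frac3{v^3}\int_0^va^2d_i(a)\,da\Big\},\qquad R(v)=\sum_{i\le n}r_i(v),\qquad \Delta_n=\sup_{v>0}\frac{\sum_{i\le n}q_i(v)}{(1+R(v))^2}.
\]

\begin{theorem}[Finite-sample bound]\label{thm:bound}
In either setting, for every $\lambda\in\R$,
\[
\E E_n^\alpha(\theta;\lambda)\le1+C\Delta_n(1+\Delta_n)^{\alpha-1},
\]
where $C$ depends only on $\alpha$ and $\lambda$.
\end{theorem}

For i.i.d.\ data we drop the index $i$.

\begin{corollary}[One-sided validity]\label{cor:onesided}
\leavevmode
\begin{enumerate}
\item[(i)] In either setting, if $d(a)=o(r(a))$ as $a\to\infty$, then $Y$ is $\alpha$-valid.
\item[(ii)] Let $2\le\alpha<\infty$. If $\E Y\le0$ and $Y_-$ is square integrable or in the DAN, then $Y$ is $\alpha$-valid.
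\item[(iii)] Let $3\le\alpha<\infty$, and suppose $\gamma=\lim_{a\to\infty}\omega(a)/r(a)$ exists in $[-\infty,\infty]$. Then $Y$ is $\alpha$-valid if and only if $\gamma\le0$.
\end{enumerate}
\end{corollary}

Part (ii) allows any integrable right tail. By part (iii), in example \eqref{eq:stable} one-sided validity holds exactly when $\pi_+\ge1/2$.

\begin{corollary}[Uniform rate]\label{cor:rate}
Let $2\le\alpha<\infty$ and $2<p\le3$. Suppose the $Y_i$ are independent with $\E Y_i\le0$, $\E(Y_i)_-^p\le M$ and $\E\min(Y_i^2,1)\ge c>0$. Then
\[
\E E_n^\alpha(\theta;\lambda)\le1+Cn^{1-p/2},
\]
where $C$ depends only on $\alpha,\lambda,p,M,c$.
\end{corollary}

\section{Applications}\label{sec:applications}

\subsection{Post-hoc inference}

The sets $C_{n,\delta}=\{\theta:E_n^\alpha(\theta;\lambda)<1/\delta\}$ satisfy
\[
\E\sup_{\delta>0}\frac{\one\{\mu\notin C_{n,\delta}\}}{\delta}=\E E_n^\alpha(\mu;\lambda).
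\]
Each result above is therefore a statement about post-hoc risk. If the variables $X_i-\mu$ satisfy \eqref{eq:skew} and $\alpha\ge3$, the risk is at most one for every $n$. By Tonelli's theorem the same holds for any prespecified mixture over $\lambda$. For instance, $I_3(1)\approx0.0913$, so $E_n^3(\theta;1)$ excludes $\theta$ at level $0.05$ once $Z_n\ge2.23$. The best exponential threshold at that level is $\sqrt{2\log20}\approx2.45$. Since $Z_n$ is nonincreasing in $\theta$, validity at $\theta=\mu$ extends to the composite null $\mu\le\theta$.

\subsection{Multiple testing}

With $K$ hypotheses and level $\delta^*$, the false discovery rate of e-BH is at most $\delta^*/K$ times the sum of the null expectations, under any dependence between hypotheses \cite{wr,iwr}. If the null samples satisfy \eqref{eq:skew} and $\alpha\geq3$, it is at most $\delta^*$ for all $n$ and $K$, and $\lambda$ may be tuned to both. Under the hypotheses of Corollary~\ref{cor:rate}, with $\alpha$ and $\lambda$ fixed, it is at most $\delta^*(1+Cn^{1-p/2})$ for every $K$. This verifies the additional condition that \cite{mcr} imposes when $K$ grows.

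\section{Conclusion}

For tests in both directions, the Gaussian domain of attraction is the exact domain of validity of Bentkus-type e-values when $\alpha<3$. When $\alpha\ge3$ the exact domain is given by \eqref{eq:balance}. The cubic e-value is thus the lowest-order member of the family that is valid wherever the exponential one is, and it is exact for right-skewed data in one-sided problems.

\paragraph{Limitations.}
Our converses show that validity fails for some $\lambda$, and do not describe the domain for a single fixed $\lambda$. The one-sided characterization requires the limit $\gamma$ to exist, and we give no one-sided extension for $\alpha<2$. We have not computed the constant in Theorem~\ref{thm:bound}.

\appendix

\section{Proofs}\label{app:proofs}

Theorem~\ref{thm:domain} is proved last, since it uses the other results. The lemmas of Appendix~\ref{app:aux} rely only on the following definitions. For $f=f_{\alpha,\lambda}$ with $2\le\alpha\le\infty$, put
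\[
h(x)=\int_0^1\E f'\big(tx+\sqrt{1-t^2}\,Z\big)\,dt,\qquad k_0=h+xh'+h'',\qquad k_1=2h'+xh''.
\]
Let either $s\in\R$ and $v>0$, or $s=v=0$. With $\rho(x)=\sqrt{v^2+x^2}$, define
\[
g(x)=\frac1{\rho(x)}\,h\Big(\frac{s+x}{\rho(x)}\Big)-\frac{x}{\rho(x)^2}\,h'\Big(\frac{s+x}{\rho(x)}\Big),
\]
where $xg(x)$ is read as $0$ at $x=0$. For $a>0$ define
\[
b=\frac a{\rho(a)},\qquad y=\frac{s-a}{\rho(a)},\qquad \Lambda(a)=b^3\{k_0(y)+bk_1(y)\}.
\]
Let $S^{(i)},V^{(i)},Z^{(i)}$ be the statistics computed without $Y_i$, and let $g_i,\Lambda_i$ correspond to $(s,v)=(S^{(i)},V^{(i)})$. If $V_n>0$, then $\sum_iY_ig_i(Y_i)=Z_nh(Z_n)-h'(Z_n)$. Lemma~\ref{lem:stein}(i) therefore gives
\begin{equation}\label{eq:certificate}
f(Z_n)-\E f(Z)\le\sum_{i\le n}Y_ig_i(Y_i).
\end{equation}
This also holds when $V_n=0$, because $f(0)\le\E f(Z)$ by convexity. Every term is bounded, as $|Z_n|\le\sqrt n$.

\subsection{Proof of Theorem~\ref{thm:exact}}

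By Lemma~\ref{lem:stein}(ii), $\Lambda_i(a)$ is a nonnegative function of $(Y_j)_{j\ne i}$. It is bounded uniformly in $a$, since $b\le1$ and $|y|\le\sqrt n$. Also $\int_0^\infty|x|\one\{|x|\le a\}a^{-2}da\le1$. Hence \eqref{eq:certificate}, Lemma~\ref{lem:pointwise}(ii) and Fubini's theorem give
\[
\E f(Z_n)-\E f(Z)\le\sum_{i\le n}\int_0^\infty\E\big[Y_i\one\{|Y_i|\le a\}\Lambda_i(a)\big]\frac{da}{a^2}.
\]
Each integrand is nonpositive by \eqref{eq:skew}.\qed

\subsection{Proof of Theorem~\ref{thm:bound}}

Constants $C$ depend only on $\alpha$ and $\lambda$. The functions $q_i$ and $R$ are nonincreasing, and we extend them to $v=0$ by their limits. We bound one term of \eqref{eq:certificate}, then control the random scale $V^{(i)}$, and finish by induction on $n$.

\textbf{Step 1.} Fix $(s,v)$ and put $z=(s/v)_+$. We claim that
\begin{equation}\label{eq:oneterm}
\E[Y_ig(Y_i)]\le C(1+z)^{\alpha-1}q_i(v).
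\end{equation}
Since $h,h'\ge0$, we always have $xg(x)\le h(z+1)\le C(1+z)^{\alpha-1}$. We may therefore assume $q_i(v)<1$. Note that $y\le z$ for all $a$.

\emph{Setting (A).} If $v=0$, then $\Lambda$ is a nonnegative constant, and Lemma~\ref{lem:pointwise}(ii) bounds the left side by $\Lambda\,\omega_i(0+)\le\Lambda\,d_i(0+)=\Lambda\,q_i(0)$.

Let $v>0$. Then $\Lambda(0+)=0$, and $b$ increases in $a$ with $b\le\min(1,a/v)$. The derivative $dy/da=-(v^2+sa)/\rho^3$ changes sign at most once. By Lemma~\ref{lem:stein}(iii), the supremum and total variation of $a\mapsto k_0(y)+bk_1(y)$ are thus at most $C(1+z)^{\alpha-1}$. The product rule gives
\begin{equation}\label{eq:variation}
\int_0^a|d\Lambda|\le C(1+z)^{\alpha-1}\min(1,a/v)^3 .
\end{equation}
By Lemma~\ref{lem:pointwise}(ii), identity \eqref{eq:clip} and Fubini's theorem, $\E[Y_ig(Y_i)]\le\int_0^\infty\omega_i\,d\Lambda$.

Let $\underline\omega(a)=\inf_{a'\ge a}\omega_i(a')$. This function is bounded, nondecreasing and zero at infinity, and $0\le\omega_i-\underline\omega\le d_i$. Since $\Lambda\ge0$, integration by parts gives $\int\underline\omega\,d\Lambda=-\int\Lambda\,d\underline\omega\le0$. Hence
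\[
\E[Y_ig(Y_i)]\le\int_0^\infty d_i\,|d\Lambda|\le C(1+z)^{\alpha-1}\frac3{v^3}\int_0^va^2d_i(a)\,da.
\]
The last step applies \eqref{eq:variation} to the superlevel sets of the nonincreasing function $d_i$.

\emph{Setting (B).} If $v=0$, then $q_i(0)<1$ forces $Y_i\ge0$, hence $Y_i=0$ a.s., and there is nothing to prove. Let $v>0$ and $t=x_-/v$. For $x<0$, Lemmas~\ref{lem:pointwise}(i) and~\ref{lem:stein}(iii) give
\[
x\{g(x)-g(0)\}=|x|\int_0^{|x|}\frac{\Lambda(a)}{a^2}\,da\le C(1+z)^{\alpha-1}\,t\Big(1-\frac1{\sqrt{1+t^2}}\Big)\le C(1+z)^{\alpha-1}\min(t,t^3).
\]
For $x\ge0$ the left side is nonpositive by Lemma~\ref{lem:pointwise}(iii). Moreover $g(0)\E Y_i\le0$. Finally,
\begin{equation}\label{eq:J}
\frac3{v^3}\int_0^va^2d_i(a)\,da=\E J\big((Y_i)_-/v\big),\qquad J(t)=\begin{cases}t^3/2,&t\le1,\\3t/2-1,&t>1,\end{cases}
\end{equation}
and $\frac12\min(t,t^3)\le J(t)\le\frac32\min(t,t^3)$. This proves \eqref{eq:oneterm}.

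\textbf{Step 2.} We claim that $\sum_i\|q_i(V^{(i)})\|_\alpha\le C\Delta_n$. For integers $j\ge1$ let $v_j=\min\{v\ge0:R(v)\le j\}$, and let $v_0=\infty$. Then $v_n=0$ and $\sum_iq_i(v_j)\le(1+j)^2\Delta_n$.

If $0<v_j<\infty$, the sum $N=\sum_lT(Y_l/v_j)^2$ has independent terms in $[0,1]$ and mean $j$. The event $V^{(i)}<v_j$ implies $N\le2$. Using $e^{-x}\le1-x/2$ on $[0,1]$, we get
\[
\Pb(V^{(i)}<v_j)\le e^2\,\E e^{-N}\le e^{2-j/2}.
\]
The final bound is trivial if $j=0$ or $v_j=0$. By monotonicity, $q_i(V^{(i)})\le\sum_{j\ge1}q_i(v_j)\one\{V^{(i)}<v_{j-1}\}$. Minkowski's inequality now gives
\[
\sum_i\|q_i(V^{(i)})\|_\alpha\le\Delta_n\sum_{j\ge1}(1+j)^2e^{(5-j)/(2\alpha)}=C\Delta_n .
\]

\textbf{Step 3.} Combining \eqref{eq:certificate}, \eqref{eq:oneterm}, H\"older's inequality and Step 2,
\begin{equation}\label{eq:recursion}
\E(Z_n-\lambda)_+^\alpha\le I_\alpha(\lambda)+C\Delta_n\max_i\big(1+\|Z^{(i)}_+\|_\alpha\big)^{\alpha-1}.
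\end{equation}
Deleting an observation lowers $1+R$ by at most a factor $2$, so the index of the reduced sample is at most $4\Delta_n$.

Let $C_0$ be the constant in \eqref{eq:recursion} for $\lambda=0$, and choose $A\ge1$ with $A^\alpha\ge I_\alpha(0)+C_0(4A)^{\alpha-1}$. We show that $\|(Z_n)_+\|_\alpha\le A(1+\Delta_n)$ for all samples in the given setting. This is trivial for the empty sample. If it holds for size $n-1$, then $1+\|Z_+^{(i)}\|_\alpha\le4A(1+\Delta_n)$, and \eqref{eq:recursion} yields
\[
\E(Z_n)_+^\alpha\le I_\alpha(0)+C_0(4A)^{\alpha-1}(1+\Delta_n)^\alpha\le A^\alpha(1+\Delta_n)^\alpha .
\]
This completes the induction. Inserting $1+\|Z_+^{(i)}\|_\alpha\le4A(1+\Delta_n)$ into \eqref{eq:recursion} for general $\lambda$ proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:onesided}}

(i) Given $\epsilon>0$, we have $d\le\epsilon r$ beyond some point. Since $a^2r(a)$ is nondecreasing, $q(v)\le3\epsilon r(v)+O(v^{-3})$, while $r(v)\ge r(1)v^{-2}$ for $v\ge1$. Thus $q\le4\epsilon r$ on some interval $[v_*,\infty)$, and
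\[
\Delta_n\le\max\Big\{4\epsilon,\frac1{n\,r(v_*)^2}\Big\}.
\]
So $\Delta_n\to0$, and Theorem~\ref{thm:bound} applies.

(ii) In setting (B), $d(a)\le\E[Y_-\one\{Y_->a\}]/a=o(r(a))$. This follows from dominated convergence if $\E Y_-^2<\infty$, and from Fact~\ref{fact:dan} otherwise.

(iii) We use setting (A). If $-\infty<\gamma\le0$, then $\omega=\gamma r+o(r)$ with $\gamma r$ nondecreasing, so $d=o(r)$. If $\gamma=-\infty$, then $a^{-1}\E[Y\one\{|Y|\le a\}]\le\omega(a)+r(a)\le0$ for large $a$, so $d$ eventually vanishes. Both cases follow from (i).

Now let $\gamma>0$, so that $\omega\ge\epsilon r$ on some $[a_0,\infty)$ with $\epsilon>0$. We use the notation of Lemma~\ref{lem:moments}. Direct integration shows $\erf(x)=\int_0^\infty T(x/t)\,d\kappa(t)$. For small $u$ it follows that
\[
\beta(u)=\int_0^\infty\omega(t/\sqrt u)\,d\kappa(t)\ge\epsilon\,r(u^{-1/2})\{\kappa(1)-\kappa(a_0\sqrt u)\}-\kappa(a_0\sqrt u).
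\]
Here $\kappa(a_0\sqrt u)=O(u^{3/2})$ and $r(u^{-1/2})\ge\varphi(u)\ge u\varphi(1)$. Hence $\liminf_{x\downarrow0}B(x)/x>0$. Since $n(n-1)\int_0^1x(1-x)^{n-2}dx=1$, formula \eqref{eq:first} gives $\E Z_n\ge\eta>0$ for large $n$. By Jensen's inequality, $\E(Z_n+L)_+^\alpha\ge(L+\eta)^\alpha$ for $L>0$. But $I_\alpha(-L)=L^\alpha(1+O(L^{-2}))$, so validity fails at $\lambda=-L$ for large $L$.\qed

\subsection{Proof of Corollary~\ref{cor:rate}}

In setting (B), \eqref{eq:J} gives $q_i(v)\le\min(1,2Mv^{-p})\le(1+2M)\max(1,v)^{-p}$. Also $R(v)\ge nc\max(1,v)^{-2}$. Since $(1+R)^2\ge R^{p/2}$, we obtain $\Delta_n\le(1+2M)c^{-p/2}n^{1-p/2}$. Apply Theorem~\ref{thm:bound}.\qed

\subsection{Proof of Theorem~\ref{thm:domain}}\label{proof:domain}

Suppose first that $Y$ and $-Y$ are $\alpha$-valid for some $\alpha\in[0,\infty]$. Then $(Z_n)$ is tight, directly if $\alpha=0$ and by Markov's inequality otherwise. By Fact~\ref{fact:ggm}, all powers and exponentials of $Z_n$ are uniformly integrable. Let $W$ be any subsequential limit in law. The portmanteau theorem gives $\E f_{\alpha,t}(\pm W)\le\E f_{\alpha,t}(Z)$, except possibly at countably many $t$ when $\alpha=0$. By \eqref{eq:mixture},
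\begin{equation}\label{eq:limit}
\E f_{\alpha',\lambda}(\pm W)\le\E f_{\alpha',\lambda}(Z)\qquad\text{for all }\lambda\text{ and all }\alpha'\in[\alpha,\infty]\setminus\{0\}.
\end{equation}
In particular $\E e^{\lambda W}\le e^{\lambda^2/2}$ for all real $\lambda$, so $\E W=0$ and $\E W^2\le1$. Formula \eqref{eq:second} gives $\E W^2\ge1$. As $W$ was arbitrary,
\begin{equation}\label{eq:twomoments}
\E Z_n\to0\qquad\text{and}\qquad\E Z_n^2\to1 .
\end{equation}

\paragraph{Sufficiency in (ii).}
For finite $\alpha$, apply Corollary~\ref{cor:onesided}(iii) to $Y$ and $-Y$. For $\alpha=\infty$, the case $\alpha=3$ gives \eqref{eq:limit} with $\alpha'=\infty$ for every subsequential limit. Uniform integrability concludes.

\paragraph{Necessity in (i).}
Choose $\alpha'\in(\max(\alpha,2),3)$, so that $\binom{\alpha'}4<0$. On all of $\R$ we have $(1+x)_+^{\alpha'}=\sum_{j=0}^4\binom{\alpha'}jx^j+O(|x|^5)$. Take $\lambda=-L$ in \eqref{eq:limit}, divide by $L^{\alpha'}$, and average over the two signs. Since $\E W^2=1$,
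\[
\binom{\alpha'}4L^{-4}(\E W^4-3)+O(L^{-5})\le0 .
\]
Thus $\E W^4\ge3$. On the other hand, \eqref{eq:limit} with exponent $3$ gives
\[
\E W^4=4\int_0^\infty\big\{\E(W-t)_+^3+\E(-W-t)_+^3\big\}dt\le8\int_0^\infty I_3(t)\,dt=3 .
\]
By continuity, $\E(\pm W-t)_+^3=I_3(t)$ for all $t\ge0$. Three right derivatives in $t$ show that $W$ is standard Gaussian. Hence $Z_n\Rightarrow Z$, and Fact~\ref{fact:ggm} applies.

\paragraph{Necessity in (ii).}
We derive \eqref{eq:balance} from \eqref{eq:twomoments}, in the notation of Lemma~\ref{lem:moments}. Since $\varphi(u)\le r(u^{-1/2})$, it suffices to show that $\E F(\sqrt uY)=o(\varphi(u))$ as $u\downarrow0$ for $F=T$. We prove this successively for $F(x)=xe^{-x^2}$, for $F=\erf$, and for $F=T$.

\textbf{Step 1.} Use \eqref{eq:second} with $n=\lceil1/\varphi(u)\rceil$. For small $u$ we have $(1-\varphi)^{n-2}\ge1/4$ on $(0,u]$, so $\E Z_n^2\to1$ implies $\int_0^u\psi^2=o(\varphi(u)^2)$. The functions $t\mapsto\sqrt u\,\psi(ut)/\varphi(u)$ therefore tend to zero in $L^2[1/2,1]$. They are uniformly Lipschitz there, because $|x|^3e^{-x^2/2}\le C(1-e^{-x^2})$. So they tend to zero uniformly, and
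\begin{equation}\label{eq:psi}
\sqrt u\,\psi(u)=o(\varphi(u)).
\end{equation}

\textbf{Step 2.} Define the bounded function $\widetilde B$ on $[0,p_0)$ by
\[
\widetilde B(\varphi(u))=\E\kappa(\sqrt uY)=\beta(u)-\tfrac2{\sqrt\pi}\sqrt u\,\psi(u).
\]
By \eqref{eq:psi}, $\widetilde B(x)=B(x)+o(x)$ as $x\downarrow0$. Hence \eqref{eq:first} and $\E Z_n\to0$ give
\begin{equation}\label{eq:tauber}
n(n-1)\int_0^{p_0}\widetilde B(x)(1-x)^{n-2}dx\to0 .
\end{equation}
For $0\le t\le t'$, the Cauchy--Schwarz inequality and the integral formula for $\kappa$ give
\[
\kappa(t')-\kappa(t)\le C\big(e^{-t^2}-e^{-t'^2}\big)^{1/2}\big(1-e^{-t'^2}\big)^{1/2}.
\]
As $\kappa$ is odd, a second application of Cauchy--Schwarz yields $|\widetilde B(x')-\widetilde B(x)|\le C\sqrt{x'(x'-x)}$ for $x\le x'$.

The functions $B_n(t)=n\widetilde B(t/n)$ are thus equicontinuous on compact sets, with $|B_n(t)|\le Ct$. Let $B_\infty$ be a locally uniform subsequential limit. Apply \eqref{eq:tauber} with sample size $jn$ and substitute $x=t/n$. Dominated convergence gives
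\[
\int_0^\infty B_\infty(t)e^{-jt}dt=0\qquad\text{for all integers }j\ge1 .
\]
By the Weierstrass theorem in the variable $e^{-t}$, $B_\infty=0$. The Arzel\`a--Ascoli theorem then shows that $B_n\to0$ locally uniformly, so $\widetilde B(x)=o(x)$. Consequently $\beta(u)=o(\varphi(u))$.

\textbf{Step 3.} With $\zeta=e^{-x^2/2}$, write
\[
T(x)-\erf(x)-\big(1-\tfrac2{\sqrt\pi}\big)xe^{-x^2}=x\zeta(1-\zeta)H(\zeta).
\]
The left side is odd and continuous. It is analytic with no linear term near $0$, and is $O(|x|\zeta^2)$ at infinity. So $H$ extends continuously to $[0,1]$. Choose a polynomial $P$ with $|H-P|\le\epsilon$ there. Replacing $H$ by $P$ changes the right side by at most $\epsilon(1-e^{-x^2})$.

The function $x\zeta(1-\zeta)P(\zeta)$ is a linear combination of the functions $xe^{-jx^2/2}$ with $j\ge1$. At $x=\sqrt uY$ each has expectation $o(\varphi(u))$, by \eqref{eq:psi} and $\varphi(ju/2)\le j\varphi(u)$. Together with Step 2, this gives $|\E T(\sqrt uY)|\le(\epsilon+o(1))\varphi(u)$. Let $\epsilon\downarrow0$.\qed

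\section{Auxiliary results}\label{app:aux}

\begin{lemma}\label{lem:stein}
Let $2\le\alpha\le\infty$.
\begin{enumerate}
\item[(i)] We have $h\in C^2$ and $xh(x)-h'(x)=f(x)-\E f(Z)$. The functions $h$, $h'$, $h''$ and $h+xh'$ are nonnegative.
\item[(ii)] If $\alpha\ge3$, then $h\in C^3$, and $h'''$, $k_0$, $k_1$ are nonnegative.
\item[(iii)] If $\alpha<\infty$ and $z\ge0$, then $h(z+1)$ and $\sup_{x\le z}|k_j(x)|$, $j=0,1$, are at most $C(1+z)^{\alpha-1}$, with $C=C(\alpha,\lambda)$. If also $\alpha\ge3$, the same bound holds for the total variation of $k_j$ on $(-\infty,z]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x_t=tx+\sqrt{1-t^2}Z$. Then $h'(x)=\int_0^1t\,\E f''(x_t)\,dt$. Gaussian integration by parts gives $\frac d{dt}\E f(x_t)=x\E f'(x_t)-t\E f''(x_t)$, and integrating over $t$ proves the equation in (i). The equation shows that $h\in C^2$, and that $h\in C^3$ when $\alpha\ge3$.

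The function $h$ inherits nonnegativity, monotonicity and convexity from $f'$. When $\alpha\ge3$, $h'$ inherits convexity from $f''$. Differentiating the equation gives $h+xh'=h''+f'$. Hence $k_0=2h''+f'$ and, where $f$ is $C^2$, $k_1=h'''+f''$. This proves (i) and (ii).

For (iii), use the integral formulas for $h$ and $h'$ together with
\[
h''(x)=\int_0^1\frac{t^2}{\sqrt{1-t^2}}\,\E[Zf''(x_t)]\,dt.
\]
For $x\ge0$ they give $h\le C(1+x)^{\alpha-1}$ and $h',h''\le C(1+x)^{\alpha-2}$, so $k_j\le C(1+x)^{\alpha-1}$.

On $(-\infty,\lambda)$ the function $h$ is bounded and solves $h'-xh=I_\alpha(\lambda)$. Therefore $h(x)=I_\alpha(\lambda)\int_0^\infty e^{tx-t^2/2}dt$ there, and $k_0=2h''$ and $k_1=h'''$ are positive and increasing. The $k_j$ are continuous on $[\min(\lambda,0),0]$, which proves the supremum bound. If $\alpha\ge3$, they are $C^1$ on that interval and nondecreasing on $[0,\infty)$, which proves the variation bound.
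\end{proof}

\begin{lemma}\label{lem:pointwise}
Let $2\le\alpha\le\infty$.
\begin{enumerate}
\item[(i)] For $a>0$, $\frac d{da}g(-a)=-\Lambda(a)/a^2$. Moreover $g(-a)\to0$ as $a\to\infty$.
\item[(ii)] If $\alpha\ge3$, then $xg(x)\le\int_0^\infty x\one\{|x|\le a\}\Lambda(a)a^{-2}da$ for all $x\in\R$.
\item[(iii)] If $v>0$, then $g(a)\le g(0)$ for $a\ge0$, and $g(0)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $g(-a)=\rho^{-1}\{h(y)+bh'(y)\}$, which tends to zero because $y\to-1$. The derivatives in $a$ are $\rho'=b$, $b'=(1-b^2)/\rho$ and $y'=-(1+by)/\rho$. With $h$ and its derivatives evaluated at $y$,
\begin{align*}
\rho^2\frac d{da}g(-a)&=-b(h+bh')-(1+by)(h'+bh'')+(1-b^2)h'\\
&=-b\{h+yh'+h''+b(2h'+yh'')\}.
\end{align*}
Since $b/\rho^2=b^3/a^2$, this is the claim.

(ii) Put $m=s/\rho(a)$. Then
\[
\rho\,\{g(-a)-g(a)\}=b\{h'(m-b)+h'(m+b)\}-\int_{m-b}^{m+b}h'\ \ge0,
\]
by convexity of $h'$. Hence $xg(x)\le xg(-|x|)$ for $x\neq0$. By (i), $g(-|x|)=\int_{|x|}^\infty\Lambda(a)a^{-2}da$.

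(iii) By convexity of $h$,
\[
g(a)=\rho^{-1}\{h(m+b)-bh'(m+b)\}\le\rho^{-1}h(s/\rho).
\]
The map $t\mapsto th(st)$ is nondecreasing, since $h+xh'\ge0$. So the right side is at most $v^{-1}h(s/v)=g(0)$, which is nonnegative.
\end{proof}

For the last lemma, let $p_0=\Pb(Y\ne0)$ and $\erf(x)=\frac2{\sqrt\pi}\int_0^xe^{-t^2}dt$, and define
\begin{gather*}
\varphi(u)=1-\E e^{-uY^2},\qquad\psi(u)=\E[Ye^{-uY^2}],\qquad\beta(u)=\E\erf(\sqrt uY),\\
\kappa(x)=\erf(x)-\frac2{\sqrt\pi}xe^{-x^2}=\frac4{\sqrt\pi}\int_0^xt^2e^{-t^2}dt.
\end{gather*}
The function $\varphi$ is a concave increasing bijection from $[0,\infty)$ to $[0,p_0)$. Put $B=\beta\circ\varphi^{-1}$, so that $|B|\le1$.

\begin{lemma}\label{lem:moments}
For i.i.d.\ copies of $Y$ and $n\ge2$,
\begin{align}
\E Z_n&=n(n-1)\int_0^{p_0}B(x)(1-x)^{n-2}dx+O\big(n(1-p_0)^{n-1}\big),\label{eq:first}\\
\E Z_n^2&=1-(1-p_0)^n+n(n-1)\int_0^\infty\psi(u)^2(1-\varphi(u))^{n-2}du.\label{eq:second}
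\end{align}
\end{lemma}

\begin{proof}
We have $\E Z_n=n\E[Y_1/V_n]$ and $\E Z_n^2=\Pb(V_n>0)+n(n-1)\E[Y_1Y_2/V_n^2]$. Insert
\[
V_n^{-1}=\int_0^\infty e^{-uV_n^2}\frac{du}{\sqrt{\pi u}},\qquad V_n^{-2}=\int_0^\infty e^{-uV_n^2}du.
\]
Fubini's theorem applies because $|Y_i|\le V_n$, and \eqref{eq:second} follows. Since $\beta'(u)=\psi(u)/\sqrt{\pi u}$, we also get $\E Z_n=n\int_0^\infty(1-\varphi)^{n-1}d\beta$. Integration by parts and the substitution $x=\varphi(u)$ give \eqref{eq:first}.
\end{proof}

\end{document}
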